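\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Assumption}[Thm]{Assumption}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Prop}[Thm]{Proposition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\mca}{\mathcal{A}}
\newcommand{\mcd}{\mathcal{D}}
\newcommand{\mce}{\mathcal{E}}
\newcommand{\mcg}{\mathcal{G}}
\newcommand{\mcj}{\mathcal{J}}
\newcommand{\mcp}{\mathcal{P}}
\newcommand{\mbbh}{\mathbb{H}}
\newcommand{\mbbr}{\mathbb{R}}
\newcommand{\gam}{\gamma}
\newcommand{\Gam}{\Gamma}
\newcommand{\lam}{\lambda}
\newcommand{\Lam}{\Lambda}
\newcommand{\del}{\delta}
\newcommand{\D}{\Delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\vt}{\vartheta}
\newcommand{\ges}{\hat\gamma_n}
\newcommand{\tes}{\hat\vartheta_n}
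\newcommand{\ses}{\hat\sigma_n}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cil}{\xrightarrow{\mathcal L}}
\newcommand{\cip}{\xrightarrow{p}}

\title[Optimal honest intervals for misspecified L\'evy driven SDE models]
{Optimal honest confidence intervals for misspecified ergodic L\'evy driven stochastic differential equation models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The scale parameter of an ergodic stochastic differential equation model, observed $n$ times with step $h$, is estimated at rate $\sqrt n$ if the model is a correctly specified diffusion, and in general at rate $\sqrt{nh}$ otherwise. Known bootstrap intervals switch between these rates and are valid for each fixed data-generating structure. We determine what is possible when validity must be uniform over the coefficients and the driving L\'evy process. For bounded scale coefficients and a given bound on the tails of the jumps, we find the shortest length at a correctly specified diffusion, with its exact constant, and construct an interval attaining it. The result covers every parameter which responds to the overall noise level. With bounded jumps, a length of order $n^{-1/2}$ is attainable if and only if $nh^2$ stays away from zero. Under the customary condition $nh^2\to0$, the optimal order is $1/(nh)$, and every root-$n$ interval has minimal coverage tending to zero. There are two explicit thresholds for $nh^2$: above one, uniform validity costs nothing, and below the other, more frequent sampling gains nothing.
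\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a stationary solution of the one-dimensional stochastic differential equation
\begin{equation}\label{dg}
dX_t=A(X_t)dt+C(X_{t-})dZ_t,
\end{equation}
where
\begin{itemize}
\item the coefficients $A$ and $C$ are unknown;
\item $Z$ is a L\'evy process, independent of $X_0$, with $E[Z_1]=0$ and $\Var[Z_1]=1$;
\item the law of $Z$ is unknown, and may have a Wiener part, jumps of any activity, or both.
\end{itemize}
We call $P=(A,C,Z)$ a data-generating structure, and use the same letter for its law. The data are $(X_{t_j})_{j=0}^n$, where $t_j=jh_n$, $h_n\to0$ and $T_n:=nh_n\to\infty$. The model
\begin{equation}\label{Model}
dX_t=a(X_t,\alpha)dt+c(X_{t-},\gam)dZ_t
\end{equation}
is fitted to them, with $\gam$ in a bounded convex domain $\Theta\subset\mbbr^p$. It need not contain the true coefficients. The Gaussian quasi-likelihood method estimates $\gam$ first, without reference to the drift model, and its target is an optimal value $\gam^\star=\gam^\star(P)$. Our subject is confidence intervals for $\vt^\star=u^\top\gam^\star$, where $u\ne0$ is fixed.

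The estimator of $\gam$ has rate $\sqrt n$ for a correctly specified diffusion \cite{Kes97}. Its rate is $\sqrt{T_n}$ for a misspecified diffusion \cite{UchYos11} and for pure-jump noise \cite{Mas13,Ueh19}. Since one does not know which case applies, Uehara \cite{Ueh20} combined a block bootstrap with a data-driven adjustment of the rate, and proved its validity in all these cases when $nh_n^2\to0$. His interval is robust to misspecification, and yet has length of order $n^{-1/2}$ when the model is a correct diffusion.

These results hold for a fixed $P$ as $n\to\infty$. They do not cover departures from the fitted diffusion which are too small to be seen in the sample. To include those, fix $\ep\in(0,1/2)$ and, following \cite{Li89}, call a possibly randomized interval $I_n=[\underline\vt_n,\overline\vt_n]$ \emph{honest} over a family $\mcp$ if
\begin{equation}\label{honest}
\limsup_{n\to\infty}\sup_{P\in\mcp}P\big(\underline\vt_n>\vt^\star(P)\big)\le\ep,\qquad
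\limsup_{n\to\infty}\sup_{P\in\mcp}P\big(\overline\vt_n<\vt^\star(P)\big)\le\ep.
\end{equation}
We ask how short an honest interval can be when the model happens to be a correct diffusion. With $q=\Phi^{-1}(1-\ep)$, the answer is
\begin{equation}\label{ell}
\ell(\sigma,\kappa):=\max_{|x|\le q}\left\{\sigma(q-x)+\kappa\log\frac{\Phi(x)}{\ep}\right\}.
\end{equation}
Here $\sigma\asymp n^{-1/2}$ is the efficient standard error in the diffusion model, and $\kappa$ is the change in $\vt^\star$ caused by one expected jump of the largest admissible size in $[0,T_n]$. For bounded jumps $\kappa\asymp1/T_n$, so that $\sigma/\kappa\asymp\sqrt{nh_n^2}$. In this case we obtain the following.
\begin{enumerate}
\item If $nh_n^2\to0$, the optimal length has order $1/T_n$, strictly between the two known orders. Every root-$n$ interval, including that of \cite{Ueh20}, has minimal coverage tending to zero.
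\item If $nh_n^2$ exceeds an explicit finite constant, an honest interval can be asymptotically as short as the efficient interval of someone who knows that the model is a correct diffusion.
\item If $nh_n^2$ is below another explicit positive constant, the optimal length depends on $T_n$ alone.
\end{enumerate}
The interval attaining \eqref{ell} is equivalent to the usual Wald interval wherever the estimator has a nondegenerate limit at rate $\sqrt{T_n}$.

The lower bound comes from jumps of intensity $\mu/T_n$. With probability $e^{-\mu}$ none of them occurs, although they move $\vt^\star$ by $\mu\kappa$. This use of unobserved events goes back to Bahadur and Savage \cite{BahSav56} and to the ``rule of three'' \cite{HanLip83}; see \cite{HamMinNda26} for a recent use. Two-point bounds for adaptive intervals are developed in \cite{Low97,CaiLow04}. For the mean of independent observations, optimal widths are studied in \cite{SheRam23,DeeBasJun25,Min26}. We know of no earlier result of this type for the model \eqref{Model}. Most of our work goes into the upper bound, which must show that no other invisible departure costs anything at first order. These include many small jumps, small errors in the scale coefficient, and large errors in regions which the path has not visited.

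We usually write $h$ and $T$ for $h_n$ and $T_n$, and put $\D_jX=X_{t_j}-X_{t_{j-1}}$. The standard normal distribution function is $\Phi$, and $W$ is a standard Wiener process. The length of an interval is $|I|$, and $x^\pm=\max(\pm x,0)$. We write $\|\cdot\|_r$ for the $L^r$-norm and $\|\cdot\|$ for the total variation distance, with values in $[0,1]$. The relation $x_n\lesssim y_n$ means that $x_n$ is at most a constant times $y_n$ for large $n$. The L\'evy measure of $Z$ is $\nu$, and its compensated jump measure is $\tilde N$. The process $X$ has semigroup $P_t$, invariant law $\pi$ and generator
\begin{equation}\label{gen}
\mca f(x)=A(x)f'(x)+C^2(x)\int_\mbbr\int_0^1(1-s)f''(x+sC(x)z)\,ds\,\bar\nu(dz),
\end{equation}
where the probability measure $\bar\nu$ is $z^2\nu(dz)$ plus an atom at zero for the Wiener part.

Section \ref{Setting} gives the assumptions and the estimator. Section \ref{Main} states the lower bound and then builds the optimal interval from a block bootstrap. Section \ref{Numerical} evaluates the constants in an example, and Section \ref{Proofs} contains the proofs.

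\section{Gaussian quasi-likelihood estimation and Assumptions}\label{Setting}

The optimal value $\gam^\star$ is the maximizer over $\bar\Theta$ of
\[
\mbbh(\gam)=-\frac12\int_\mbbr\left(\log c^2(x,\gam)+\frac{C^2(x)}{c^2(x,\gam)}\right)\pi(dx).
\]
Below, $m\ge1$ is a fixed integer, and $K\ge1$ and $K_r$ are constants. The first assumption is in force throughout.

\begin{Assumption}\label{Design}
$T_n\to\infty$ and $nh_n^{m+1}\to0$.
\end{Assumption}

\begin{Assumption}\label{Smooth}
\begin{enumerate}
\item $A$ and $C$ are $2m$ times continuously differentiable, $|A(0)|+|C(0)|+|A'|+|C'|\le K$, and their derivatives up to order $2m$ are bounded by $K(1+|x|)^K$.
\item $\int|z|^r\nu(dz)\le K_r$ for every $r\ge2$.
\item $c>0$. The functions $1/c$ and $\p_x^i\p_\gam^jc$ $(i\le2m,\ j\le3)$ are continuous on $\mbbr\times\bar\Theta$ and of polynomial growth in $x$, uniformly in $\gam$.
\end{enumerate}
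\end{Assumption}

\begin{Assumption}\label{Stable}
$\pi(|x|^r)\le K_r$ for every $r\ge2$, and
\begin{equation}\label{erg}
\|P_t(x,\cdot)-\pi\|\le K(1+x^2)e^{-t/K}.
\end{equation}
\end{Assumption}

\begin{Assumption}\label{Ident}
The distance from $\gam^\star$ to the boundary of $\Theta$ is at least $1/K$, and $\mbbh(\gam)-\mbbh(\gam^\star)\le-|\gam-\gam^\star|^2/K$ on $\bar\Theta$.
\end{Assumption}

For the exact constant we need one more assumption. Fix $b>0$ and $\beta\in(0,\infty]$.

\begin{Assumption}\label{Light}
\begin{enumerate}
\item $1/K\le C\le K$ and $xA(x)\le K-x^2/K$. The functions $1/c$, $\p_xc$ and $\p_\gam^jc$ $(0\le j\le3)$ are bounded.
\item $\nu(|z|>x)\le K\exp\{-(x/b)^\beta\}$ for all $x>b$. For $\beta=\infty$ this means $\nu(|z|>b)=0$.
\end{enumerate}
\end{Assumption}

A family of data-generating structures is called \emph{regular} if its members satisfy Assumptions \ref{Smooth}--\ref{Ident} with common constants. It is called \emph{light-tailed} if this is also true of Assumption \ref{Light}. Some comments are in order.
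\begin{itemize}
\item For $m=1$, regularity is a uniform version of the type of conditions used in \cite{Ueh20}. There is no condition on the Blumenthal--Getoor index or on solutions of Poisson equations, and the variance of the quasi-score may degenerate.
\item We allow $m\ge2$ because the thresholds lie outside the range $nh^2\to0$.
\item The case $\beta=1$ covers bilateral gamma and normal inverse Gaussian noises. To first order, the square of the largest jump which may have intensity $1/T$ is
\[
J_n:=b^2(\log T)^{2/\beta}\qquad(J_n=b^2\text{ if }\beta=\infty).
\]
\end{itemize}

Unless $nh^2\to0$, the discretization bias of the squared increments has to be removed. We extrapolate over several lags, as in \cite{Sta97,Zha06}, and take the extra lags long so that no efficiency is lost. Choose integers $L=L_n\to\infty$ and $k=k_n\to\infty$, both at most $\log T$, with $nh^{m+1}L^{m-1}\to0$. Put $l_1=1$ and $l_i=(i-1)L$ for $2\le i\le m$, and define
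\[
Q_j^{(l)}=\frac{(X_{t_{j-1+l}}-X_{t_{j-1}})^2}{l},\qquad
Q_j=\sum_{i=1}^m\omega_iQ_j^{(l_i)},\qquad
\omega_i=\prod_{i'\ne i}\frac{l_{i'}}{l_{i'}-l_i}.
\]
These are Lagrange weights for extrapolation to lag zero, so
\begin{equation}\label{weights}
\sum_i\omega_i=1,\qquad\sum_i\omega_il_i^{\,s}=0\quad(1\le s<m),\qquad\omega_i=O(1/L)\quad(i\ge2).
\end{equation}

Let $d=\lceil1/h\rceil$, and let $N$ be the largest multiple of $k$ with $(N+1)d\le n$. Split $\{1,\dots,Nd\}$ into $N$ consecutive \emph{cells} of $d$ indices, and into $k$ consecutive \emph{blocks} $B_1,\dots,B_k$ of $N/k$ cells. Let $\ges$ maximize
\[
\mbbh_n(\gam)=-\frac12\sum_{j=1}^{Nd}\left\{h\log c^2(X_{t_{j-1}},\gam)+\frac{Q_j}{c^2(X_{t_{j-1}},\gam)}\right\}
\]
over $\bar\Theta$, and put $\tes=u^\top\ges$. For $m=1$ this is the usual Gaussian quasi-maximum likelihood estimator based on the first $Nd\sim n$ increments. With $\phi=\p_\gam c/c^3$, the blocked quasi-scores are
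\[
S_i(\gam)=\sum_{j\in B_i}\phi(X_{t_{j-1}},\gam)\left\{Q_j-hc^2(X_{t_{j-1}},\gam)\right\},\qquad
S(\gam)=\sum_{i=1}^kS_i(\gam)=\p_\gam\mbbh_n(\gam).
\]
Finally, let $\Gam=-\p_\gam^2\mbbh(\gam^\star)$, $v=\Gam^{-1}u$, and
\[
\sigma_n(P)=\frac{\Var[v^\top S(\gam^\star)]^{1/2}}{T},\qquad
\kappa(P)=\int_\mbbr\frac{v^\top\p_\gam c(x,\gam^\star)}{c(x,\gam^\star)}\,\pi(dx).
\]
The first quantity is the standard deviation of the linear part of $\tes$. The second is the sensitivity of $\vt^\star$ to a proportional change of $C^2$ with $\pi$ held fixed.

\section{Main results}\label{Main}

\subsection{Lower bound for the length}

For a correctly specified diffusion $P_0=(A_0,c(\cdot,\gam_0),W)$, the matrix $\Gam=2\pi(\p_\gam c\,\p_\gam c^\top/c^2)$ is the Fisher information. At such a structure we write
\[
\sigma_{0,n}=\sqrt{\frac{u^\top\Gam^{-1}u}{n}},\qquad
\kappa_{0,n}=\frac{|\kappa(P_0)|J_n}{T},\qquad
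\ell_n=\ell(\sigma_{0,n},\kappa_{0,n}).
\]
The function $\ell$ is continuous and positively homogeneous, and $\ell(\sigma,\kappa)\asymp\sigma+\kappa$.

\begin{Thm}\label{lower}
Let $P_0$ be a correctly specified diffusion satisfying Assumptions \ref{Smooth}--\ref{Light} and $\kappa(P_0)\ne0$. There is a light-tailed family $\mcp_0\ni P_0$ with the following properties.
\begin{enumerate}
\item If $I_n$ is honest over $\mcp_0$, then for every $\del>0$,
\begin{equation}\label{lb}
\liminf_{n\to\infty}P_0\big(|I_n|\ge(1-\del)\ell_n\big)>0.
\end{equation}
Moreover, $\liminf_nP_0(|I_n|\ge c_\del\ell_n)\ge1-2\ep-\del$ for some $c_\del>0$.
\item If $nh^2=o(J_n^2)$, and both endpoints of an interval $I_n$ are $\vt^\star(P_0)+O_p(n^{-1/2})$ under $P_0$, then
\[
\inf_{P\in\mcp_0}P\big(\vt^\star(P)\in I_n\big)\to0.
\]
\end{enumerate}
\end{Thm}

Part (2) applies to the bootstrap interval of \cite{Ueh20}. It does not contradict the validity proved there for each fixed structure. The family $\mcp_0$ contains noises with both a Wiener part and jumps. The next result shows that, up to an arbitrarily small power of $T$, the obstruction remains when the noise is known to be Wiener.

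\begin{Prop}\label{wiener}
Let $P_0$ be a correctly specified diffusion satisfying Assumptions \ref{Smooth}--\ref{Light} and $\liminf_{x\to\infty}|v^\top\p_\gam c(x,\gam_0)|>0$. There is a light-tailed family $\mcp_1\ni P_0$ of diffusions such that every interval honest over $\mcp_1$ satisfies
\[
\liminf_{n\to\infty}P_0\big(|I_n|\ge T^{-1-\del}\big)\ge1-2\ep\qquad\text{for all }\del>0.
\]
If $nh^2\le T^{-2\del}$ for some $\del>0$, Theorem \ref{lower}(2) holds with $\mcp_1$ in place of $\mcp_0$.
\end{Prop}

\subsection{Bootstrap interval with an adjustment term}

Let $\hat\Gam_n=-\p_\gam^2\mbbh_n(\ges)/T$ and $\hat v_n=\hat\Gam_n^{-1}u$, with $\hat v_n=0$ if $\hat\Gam_n$ is singular. As in \cite{Ueh20}, consider the bootstrapped quasi-score $T^{-1}\sum_i(w_i-1)\hat v_n^\top S_i(\ges)$, with independent weights $w_i$ of mean and variance one. Its conditional variance is
\[
\ses^2=\frac1{T^2}\sum_{i=1}^k\big(\hat v_n^\top S_i(\ges)\big)^2.
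\]
Fix $\rho\in(0,1/2)$ and define
\[
I_n^{\mathbf B}=\big[\tes-q\ses-T^{\rho-1},\ \tes+q\ses+T^{\rho-1}\big].
\]
The next theorem does not use Assumption \ref{Light}.

\begin{Thm}\label{boot}
The interval $I_n^{\mathbf B}$ is honest over every regular family. Along any sequence $(P_n)$ in such a family, $\sigma_n:=\sigma_n(P_n)=O(T^{-1/2})$, and for every $\del>0$ there are random variables $G_n\cil N(0,1)$ such that
\begin{equation}\label{expand}
\tes-\vt^\star=\sigma_nG_n+o_p(T^{\del-1}),\qquad
\ses=\sigma_n(1+o_p(1))+o_p(T^{\del-1}).
\end{equation}
At a correctly specified diffusion $P_0$ in the family, $\sigma_n(P_0)/\sigma_{0,n}\to1$.
\end{Thm}

\subsection{Interval attaining the lower bound}

To reach $\ell_n$, we replace the adjustment term $T^{\rho-1}$ by the exact one when the data resemble the fitted diffusion. Put $\tau=(h\vee T^{-1})^{1/4}$ and $d_0=\lceil\tau^{1/2}/h\rceil$. Let $\mce_n$ be the event that
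\begin{gather}
\max_{j\le n}|\D_jX|\le\tau^{4/3},\label{test1}\\
\max_{0\le i<\lfloor n/d_0\rfloor}\bigg|\frac1{d_0h}\sum_{j=id_0+1}^{(i+1)d_0}(\D_jX)^2-c^2(X_{t_{id_0}},\ges)\bigg|\le\tau^{1/5}.\label{test2}
\end{gather}
These conditions detect jumps and a wrong scale coefficient, respectively. They play the roles of the two parts of the adjustment term in \cite{Ueh20}. Define
\begin{gather*}
\Lam_-=\frac{\Phi'(q)}{1-\ep},\qquad\Lam_+=\frac{\Phi'(q)}{\ep},\qquad
M(\sigma,\kappa)=\sup_{x\ge-q}\left\{\kappa\log\frac{\Phi(x)}\ep-\sigma x\right\},\\
\hat\kappa_n=\frac{J_n}{T}\cdot\frac1n\sum_{j=1}^n\frac{\hat v_n^\top\p_\gam c(X_{t_{j-1}},\ges)}{c(X_{t_{j-1}},\ges)}.
\end{gather*}
Fix $\eta>0$, draw $G\sim N(0,1)$ independently of everything else, and set
\[
\tilde\sigma_n=\max\left\{\ses,\ \Lam_-|\hat\kappa_n|,\ \eta J_n/T\right\},\qquad
\tilde\vt_n=\tes+(\tilde\sigma_n^2-\ses^2)^{1/2}G.
\]
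Our interval is
\[
I_n^\star=\begin{cases}
\big[\tilde\vt_n-M(\tilde\sigma_n,\hat\kappa_n^-),\ \tilde\vt_n+M(\tilde\sigma_n,\hat\kappa_n^+)\big]&\text{on }\mce_n,\\
I_n^{\mathbf B}&\text{otherwise.}
\end{cases}
\]

\begin{Thm}\label{upper}
Let $\mcp$ be any light-tailed family.
\begin{enumerate}
\item $I_n^\star$ is honest over $\mcp$.
\item At every correctly specified diffusion $P_0\in\mcp$ with $\Lam_-|\kappa(P_0)|\ge\eta$,
\[
|I_n^\star|/\ell_n\cip1.
\]
\item Along any sequence in $\mcp$ with $T^{1-\rho}\sigma_n\to\infty$, the endpoints of $I_n^\star$ are $\tes\pm q\sigma_n(1+o_p(1))$, and both error probabilities tend to $\ep$.
\end{enumerate}
If $\eta$ is replaced by a sequence $\eta_n\to0$ which is slow enough, depending on $\mcp$, then (1) and (3) remain true, and (2) holds whenever $\kappa(P_0)\ne0$.
\end{Thm}

By Theorems \ref{lower} and \ref{upper}, $\ell_n$ is, up to a factor $1+o(1)$, the smallest bound on the length which an honest interval can meet with $P_0$-probability tending to one. This holds for every light-tailed family containing $\mcp_0$.

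\begin{Cor}\label{phase}
In the setting of Theorem \ref{lower}, put
\[
\Lam_n=\frac{\sigma_{0,n}}{\kappa_{0,n}}=\frac{\sqrt{u^\top\Gam^{-1}u}}{|\kappa(P_0)|}\cdot\frac{\sqrt{nh^2}}{J_n}.
\]
The optimal length is
\[
\ell_n=\begin{cases}
2q\,\sigma_{0,n}&\text{if }\Lam_n\ge\Lam_+,\\
\sigma_{0,n}(q-x_n)+\kappa_{0,n}\log\{\Phi(x_n)/\ep\}&\text{if }\Lam_-<\Lam_n<\Lam_+,\\
\kappa_{0,n}\log\{(1-\ep)/\ep\}&\text{if }\Lam_n\le\Lam_-,
\end{cases}
\]
where $\Phi'(x_n)/\Phi(x_n)=\Lam_n$. It is $O(n^{-1/2})$ if and only if $\liminf_nnh^2/J_n^2>0$. It is equivalent to the parametric length $2q\sigma_{0,n}$ if and only if $\liminf_n\Lam_n\ge\Lam_+$.
\end{Cor}

Indeed, the function maximized in \eqref{ell} is strictly concave, with derivative $\kappa\Phi'(x)/\Phi(x)-\sigma$, and $\Phi'/\Phi$ decreases from $\Lam_+$ to $\Lam_-$ on $[-q,q]$.

\begin{Rem}
An interval with uniform two-sided coverage $1-\ep$ satisfies \eqref{honest}. Hence the order $n^{-1/2}+J_n/T$ is also optimal without the equal-tail requirement. Since $\ell_n$ depends on $(b,\beta)$ and $P_0$ does not, the tail bound cannot be learned from the data. The interval $I_n^{\mathbf B}$ does not require it.
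\end{Rem}

\begin{Rem}
We do not determine the exact constant when $\kappa(P_0)=0$, when the scale coefficient is unbounded, or when the noise is known to be Wiener. The exponents in \eqref{test1} and \eqref{test2} are chosen for the proof and have not been tuned for finite samples.
\end{Rem}

\section{Numerical illustration}\label{Numerical}

Consider $c(x,\gam)=\gam\bar c(x)$ with $\gam>0$ and $u=1$. Then
\[
\Gam=\frac2{\gam_0^2},\qquad\kappa(P_0)=\frac{\gam_0}2,\qquad\Lam_n=\frac{\sqrt{2nh^2}}{J_n}.
\]
For a $95\%$ interval we have $\ep=0.025$, $\Lam_+\approx2.34$ and $\Lam_-\approx0.060$. Thus $\ell_n\approx2.77\gam_0/\sqrt n$ when $nh^2/J_n^2$ exceeds about $2.73$, and $\ell_n\approx1.83\gam_0J_n/T$ when it is below about $0.0018$. Table \ref{tab} shows the cost of honesty between these thresholds. Its entries are values of \eqref{ell}, not simulation results. The two designs simulated in \cite{Ueh20} have $nh^2=0.8$ and $2.5$, so both lie between the thresholds if the jumps are bounded by one.

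\begin{table}[h]
\caption{Optimal honest length divided by the parametric length, at level $95\%$}\label{tab}
\begin{tabular}{lccccc}
\hline
$nh^2/J_n^2$&$2.73$&$1.16$&$0.318$&$0.0414$&$0.0018$\\
\hline
$\ell_n/(2q\sigma_{0,n})$&$1.00$&$1.06$&$1.46$&$3.36$&$15.6$\\
\hline
\end{tabular}
\end{table}

\section{Proofs}\label{Proofs}

We work along an arbitrary sequence of structures in a given family, often without showing the index $n$, and we pass to subsequences when convenient. This suffices for uniform statements. Implicit constants are uniform over the family, and probability spaces are enlarged by independent variables when needed. Assumption \ref{Design} gives $h\le T^{-1/m}$ for large $n$, so that $T^{-1/4}\le\tau\le T^{-1/(4m)}$.

\subsection{Auxiliary results for blocked sums}

In this subsection the family is regular. Put $\bar h=dh$ and $\mcg_i=\sigma(X_t:t\le i\bar h)$. We call $(\xi_i)_{i\ge1}$ a \emph{cell sequence} if $\xi_i$ is a function, not depending on $i$, of $(X_{(i-1)\bar h+t})_{0\le t\le2\bar h}$. It has \emph{size} $a_n$ if $\|\xi_1\|_r\lesssim a_n$ for every $r$. The first lemma requires no lower bound on the variance.

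\begin{Lem}\label{cell}
Let $(\xi_i)$ be a real centered cell sequence of size $a_n$. Then $\|\xi_1+\dots+\xi_{N'}\|_2\lesssim a_n\sqrt{N'}$ for all $N'$. Let $\Xi_1,\dots,\Xi_k$ be its block sums, $\Xi$ their total, and $s_n=\|\Xi\|_2$. For every $\del>0$ there are $G_n\cil N(0,1)$ such that
\[
\Xi=s_nG_n+o_p(a_nT^\del),\qquad
\Big\{\sum_{i=1}^k(\Xi_i-\Xi/k)^2\Big\}^{1/2}=s_n(1+o_p(1))+o_p(a_nT^\del).
\]
\end{Lem}

\begin{proof}
We may take $a_n=1$. The operator $P_t-\pi$ has norm $\lesssim e^{-t/K}$ from $L^\infty(\pi)$ to $L^1(\pi)$, and norm at most $2$ on each $L^r(\pi)$. By interpolation and the Markov property, every cell sequence satisfies
\begin{equation}\label{mix}
\big\|E[\xi_l|\mcg_i]-E[\xi_l]\big\|_r\lesssim e^{-(l-i)/(2rK)}\|\xi_1\|_{2r},\qquad l\ge i.
\end{equation}
Following Gordin \cite{Gor69}, set $H_i=\sum_{l\ge i}E[\xi_l|\mcg_i]$ and $D_i=\xi_i+H_{i+1}-H_i$. Both are cell sequences of size one, $D_i$ is $\mcg_{i+1}$-measurable, and $E[D_i|\mcg_i]=0$. A sum of consecutive $\xi_i$ differs from the corresponding sum of the $D_i$ by $O(1)$ in $L^2$. This proves the first claim, and shows that $s:=(NE[D_1^2])^{1/2}=s_n+O(1)$.

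All moments of $D_1$ are bounded, so $E[D_1^4]\le T^{\del/2}E[D_1^2]+O(T^{-3})$. We bound the autocovariances of $(D_i^2)$ by $E[D_1^4]$ up to lag $(\log T)^2$, and by \eqref{mix} beyond that lag. This gives
\begin{equation}\label{qv}
\Var\Big[\sum_{i\le N'}D_i^2\Big]\lesssim\frac{N'}N(T^\del s^2+1),\qquad N'\le N.
\end{equation}
If $s\ge T^{3\del/4}$, then $s^{-2}\sum_{i\le N}D_i^2\cip1$ and $\|\max_{i\le N}|D_i|\|_2/s\to0$. The martingale central limit theorem \cite{McL74} then applies to $G_n=s^{-1}\sum_{i\le N}D_i$. If $s<T^{3\del/4}$, any standard normal $G_n$ will do. This proves the expansion of $\Xi$.

Let $Y_i$ and $V_i$ be the sums of the $D_l$ and of the $D_l^2$ over the $i$-th block. The variables $Y_i^2-V_i$ are martingale differences in $i$. By Burkholder's inequality and \eqref{qv},
\[
E\Big[\Big(\sum_i(Y_i^2-V_i)\Big)^2\Big]\lesssim\sum_iE[V_i^2]\lesssim\frac{s^4}k+T^\del s^2+1.
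\]
Using \eqref{qv} again, we get $\sum_iY_i^2=s^2+O_p(s^2k^{-1/2}+T^{\del/2}s+1)$. Since $|\sqrt x-s|\le\min\{|x-s^2|/s,|x-s^2|^{1/2}\}$, it follows that
\[
\Big(\sum_iY_i^2\Big)^{1/2}=s+O_p(sk^{-1/2}+T^{\del/2}).
\]
The Euclidean distance between $(Y_i)_i$ and $(\Xi_i-\Xi/k)_i$ is at most $|\Xi|/\sqrt k+O_p(\sqrt k)$. As $k\to\infty$ and $k\le\log T$, the last claim follows.
\end{proof}

\begin{Lem}\label{disc}
Let $F$ be bounded by a fixed polynomial. Then
\begin{equation}\label{bias}
n\big|E[F(X_0)Q_1]-h\pi(FC^2)\big|\to0.
\end{equation}
For $l\le mL$, $d'\le d$ and $r\ge2$, the sum
\[
\Psi=\sum_{j=1}^{d'}F(X_{t_{j-1}})\big\{Q_j^{(l)}-hC^2(X_{t_{j-1}})\big\}
\]
satisfies $\|\Psi\|_r\lesssim1$. If the jumps of $Z$ are bounded by $\tau'\in[0,1]$, then
\begin{equation}\label{small}
\|\Psi\|_r\lesssim\sqrt{lh}+\tau',\qquad
\Big\|\sup_{s\le t}|X_s-X_0|\Big\|_r\lesssim\sqrt t+\tau'\quad(t\le1).
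\end{equation}
\end{Lem}

\begin{proof}
By \eqref{gen} and Assumption \ref{Smooth}, $\mca$ can be applied $m+1$ times to $y\mapsto(y-x)^2$, and the results have polynomial growth in $(x,y)$. Iterating Dynkin's formula gives
\[
E[F(X_0)(X_t-X_0)^2]=t\pi(FC^2)+\sum_{s=2}^m\theta_st^s+O(t^{m+1}),
\]
where the $\theta_s$ do not depend on $t$. By \eqref{weights} the middle terms cancel in $E[F(X_0)Q_1]$, and the remainder is $O(h^{m+1}L^{m-1})$. This proves \eqref{bias}.

We use Burkholder's inequality for Wiener integrals, and Kunita's inequality \cite[Theorem 4.4.23]{App09}
\[
E\sup_{t'\le t}\Big|\int_0^{t'}\!\!\int U\,d\tilde N\Big|^r\lesssim E\Big(\int_0^t\!\!\int U^2d\nu\,ds\Big)^{r/2}+E\int_0^t\!\!\int|U|^rd\nu\,ds.
\]
They give $E\sup_{s\le t}|X_s-X_0|^r\lesssim t^{r/2}+t\int|z|^r\nu(dz)$. For jumps bounded by $\tau'$ the last integral is at most $(\tau')^{r-2}$, which yields the second bound in \eqref{small}.

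Write $A_s=A(X_s)$ and $C_s=C(X_s)$. By It\^o's formula, with time integrals over $(t,t+lh]$,
\begin{align*}
(X_{t+lh}-X_t)^2-lhC_t^2={}&\iint C_{s-}^2z^2\tilde N(ds,dz)+2\int(X_{s-}-X_t)C_{s-}dZ_s\\
&+\int\{C_s^2-C_t^2+2(X_s-X_t)A_s\}ds.
\end{align*}
Each $s$ belongs to at most $l$ of the intervals $(t_{j-1},t_{j-1+l}]$, and $Q_j^{(l)}$ has the factor $1/l$. Therefore
\[
\Psi=\int_0^3\!\!\int U_s^{(1)}z^2\tilde N(ds,dz)+\int_0^3U_s^{(2)}dZ_s+\int_0^3U_s^{(3)}ds,
\]
with predictable integrands satisfying
\[
\|U_s^{(1)}\|_r\lesssim1,\qquad\|U_s^{(2)}\|_r+\|U_s^{(3)}\|_r\lesssim\sup_{t\le lh}\|X_t-X_0\|_{2r}.
\]
The same two inequalities now give both bounds on $\Psi$. For the first integral we use $(\int z^4d\nu)^{r/2}+\int|z|^{2r}d\nu\le2(\tau')^r$ when the jumps are bounded by $\tau'$.
\end{proof}

From now on $S=S(\gam^\star)$ and $S_i=S_i(\gam^\star)$.

\begin{Lem}\label{lin}
We have $|\ges-\gam^\star|+|\hat v_n-v|=O_p(T^{-1/2})$ and $T\hat\kappa_n/J_n-\kappa(P)\cip0$. Moreover, $E[S]\to0$, the variable $R_n:=T^{-1/2}(|S|^2+\sum_i|S_i|^2)^{1/2}$ is $O_p(1)$, and
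\[
T(\tes-\vt^\star)=v^\top S+O_p(R_n),\qquad
T\ses=\Big\{\sum_i(v^\top S_i-v^\top S/k)^2\Big\}^{1/2}+O_p(R_n).
\]
\end{Lem}

\begin{proof}
For fixed $\gam$, Lemma \ref{disc} shows that $\mbbh_n(\gam)$ and its derivatives are sums of cell sequences of size one. Since $\p_\gam\mbbh(\gam^\star)=0$, Lemma \ref{cell} and \eqref{bias} give $\mbbh_n(\gam)/T-\mbbh(\gam)\cip0$, $E[S]\to0$, $R_n=O_p(1)$, and
\[
\|\p_\gam S(\gam^\star)+T\Gam\|_2\lesssim\sqrt T,\qquad
\|\p_\gam S_i(\gam^\star)+(T/k)\Gam\|_2\lesssim\sqrt{T/k}.
\]
As $Q_j^{(l)}\ge0$, Lemma \ref{disc} applied to a polynomial envelope also gives $\|\sup_\gam|\p_\gam^sS_i(\gam)|\|_2\lesssim T/k$ for $s=0,1,2$. Hence $\mbbh_n/T-\mbbh\to0$ uniformly in probability, and $\hat\del:=\ges-\gam^\star\cip0$ by Assumption \ref{Ident}.

With probability tending to one, $S(\ges)=0$, and Taylor's formula reads
\[
S=T\{\Gam+O_p(T^{-1/2}+|\hat\del|)\}\hat\del.
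\]
The eigenvalues of $\Gam$ are at least $2/K$. Thus $\hat\del=O_p(R_n/\sqrt T)$, $T\hat\del=\Gam^{-1}S+O_p(R_n)$ and $\hat\Gam_n-\Gam=O_p(T^{-1/2})$. The claim on $\hat\kappa_n$ follows from these bounds and the law of large numbers implied by \eqref{mix}.

Next, $S_i(\ges)=S_i-(T/k)\Gam\hat\del+r_i$, where
\[
\Big(\sum_i|r_i|^2\Big)^{1/2}=O_p\big(\sqrt T|\hat\del|+T|\hat\del|^2\big)=O_p(R_n).
\]
The $S_i(\ges)$ sum to zero. Subtracting the average over $i$ therefore shows that $(S_i(\ges))_i$ is within $O_p(R_n)$ of $(S_i-S/k)_i$. The latter has norm at most $\sqrt TR_n$, so replacing $\hat v_n$ by $v$ costs another $O_p(R_n)$.
\end{proof}

\subsection{Auxiliary results for rare events}

In this subsection the families are light-tailed. We first record two stability facts.

\smallskip
\noindent\textbf{(F1)} Assumption \ref{Light} and \eqref{gen} give $\mca x^{2r}\le K_r'-x^{2r}/K$ for every integer $r\ge1$. This bounds all moments of an invariant law, and gives $P_tV\le e^{-t/K}V+K'$ for $V=1+x^2$. We use Harris' theorem \cite{HaiMat11,HaiMatSch11} in the following form. There are $t_0$ and $R$, depending only on $(K,K')$, such that if
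\begin{equation}\label{dob}
\sup_{|x|,|y|\le R}\|P_t(x,\cdot)-P_t(y,\cdot)\|\le1-\del
\end{equation}
for some $t\ge t_0$ and $\del>0$, then there is a unique invariant law, and \eqref{erg} holds with a constant depending only on $(K,K',t,\del)$.

\smallskip
\noindent\textbf{(F2)} Under Assumption \ref{Ident}, $\mbbh$ is strongly concave on a ball of fixed radius around $\gam^\star$, because its third derivatives are bounded. Hence every function close enough to $\mbbh$ in $\mathcal C^2(\bar\Theta)$ satisfies Assumption \ref{Ident} with a larger constant, and its maximizer is close to $\gam^\star$.

\smallskip
Given $P=(A,C,Z)$ and a level $\tau'\ge0$, put
\[
\lam=\nu(|z|>\tau'),\qquad\chi=\int_{|z|>\tau'}z^2\nu(dz).
\]
If $\lam<\infty$ and $\chi<1$, define $P^\circ=(A^\circ,C^\circ,Z^\circ)$ by
\[
A^\circ=A-C\!\int_{|z|>\tau'}\!z\,\nu(dz),\qquad C^\circ=\sqrt{1-\chi}\,C,\qquad
Z_t^\circ=\frac{Z_t-\int_0^t\int_{|z|>\tau'}z\,\tilde N(ds,dz)}{\sqrt{1-\chi}}.
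\]
Objects attached to $P^\circ$ carry a circle; in particular $\gam^\circ=\gam^\star(P^\circ)$ and $\vt^\circ=u^\top\gam^\circ$. Let $\Omega_n$ be the event that $Z$ has no jump of absolute size greater than $\tau'$ in $[0,T]$.

\begin{Lem}\label{remove}
For each light-tailed family $\mcp$ there are $\del_0>0$ and a light-tailed family $\mcp'$ with the following property. Suppose that one of $P,P^\circ$ belongs to $\mcp$, that both L\'evy measures satisfy the tail bound of $\mcp$, and that $\lam+\chi\le\del_0$. Then both structures belong to $\mcp'$. Along any sequence of such pairs with $\lam+\chi\to0$:
\begin{enumerate}
\item $P(E_n\cap\Omega_n)=e^{-\lam T}P^\circ(E_n)+o(1)$ for all events $E_n$ determined by the data and independent randomization;
\item if $(C^\circ)^2-c^2(\cdot,\gam^\circ)\to0$ locally uniformly, then
\[
\vt^\star(P)-\vt^\circ=\chi\,\kappa(P^\circ)+o(\lam+\chi).
\]
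\end{enumerate}
\end{Lem}

\begin{proof}
Since $|\int_{|z|>\tau'}z\,\nu(dz)|\le\sqrt{\lam\chi}$, Assumptions \ref{Smooth} and \ref{Light} hold for both structures with larger constants. Started at the same point, the two solutions agree until the first removed jump, so $\|P_t(x,\cdot)-P_t^\circ(x,\cdot)\|\le\lam t$. By \eqref{erg}, the member of $\mcp$ satisfies \eqref{dob} with $\del=1/2$ at some fixed large $t$. If $\del_0\le1/(8t)$, the other structure satisfies it with $\del=1/4$. Thus (F1) gives Assumption \ref{Stable} for both.

The generators differ by the bounded operator
\[
\mcj f(x)=\int_{|z|>\tau'}\{f(x+C(x)z)-f(x)\}\nu(dz),
\]
so Duhamel's formula $P_tg=P_t^\circ g+\int_0^tP_s\mcj P_{t-s}^\circ g\,ds$ holds for bounded $g$. Suppose that $\pi^\circ(g)=0$, and put $f=\int_0^\infty P_s^\circ g\,ds$. By \eqref{erg}, $|f|\lesssim\|g\|_\infty V$. Integrating Duhamel's formula against $\pi$ and letting $t\to\infty$ gives
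\begin{equation}\label{duh}
|\pi(g)|=|\pi(\mcj f)|\lesssim(\lam+\chi)\sup_x|f(x)|/V(x).
\end{equation}
In particular $\|\pi-\pi^\circ\|\lesssim\lam+\chi$. Hence $\mbbh-\mbbh^\circ=O(\lam+\chi)$ in $\mathcal C^2(\bar\Theta)$, and (F2) gives Assumption \ref{Ident} for both structures.

The event $\Omega_n$ has probability $e^{-\lam T}$ and is independent of $(X_0,Z^\circ)$. On it, $X$ solves the equation of $P^\circ$ with initial law $\pi$. This proves (1).

For (2), take $g=\phi(\cdot,\gam^\circ)\{(C^\circ)^2-c^2(\cdot,\gam^\circ)\}$, so that $\pi^\circ(g)=\p_\gam\mbbh^\circ(\gam^\circ)=0$. This function is bounded and tends to zero locally uniformly, whence $\sup|g|/V\to0$. For each fixed $t$, splitting the integral defining $f$ at time $t$ gives
\[
\sup|f|/V\lesssim t\sup|g|/V+e^{-t/K'},
\]
where $K'$ depends only on $\mcp'$. Thus $\sup|f|/V\to0$, and $\pi(g)=o(\lam+\chi)$ by \eqref{duh}. Consequently
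\[
\p_\gam\mbbh(\gam^\circ)=\pi(g)+\chi\,\pi\big(\phi(\cdot,\gam^\circ)C^2\big)
=\chi\,\pi^\circ\Big(\frac{\p_\gam c}{c}(\cdot,\gam^\circ)\Big)+o(\lam+\chi).
\]
On the other hand, Taylor's formula gives $\p_\gam\mbbh(\gam^\circ)=(\Gam^\circ+o(1))(\gam^\star-\gam^\circ)$. This proves (2).
\end{proof}

The next lemma explains why misspecification outside the range of the path does not enter the constant. A region which the path can miss has invariant mass $o(1/T)$, because distant excursions are short.

\begin{Lem}\label{unvisited}
Suppose that the jumps of $Z$ are bounded by numbers tending to zero. Let $\mathcal R_n$ be the convex hull of $\{X_t:t\le T/2\}$, and let $\mcd_n$ be closed sets with $\liminf_nP(\mathcal R_n\cap\mcd_n=\emptyset)>0$. Then $\operatorname{dist}(0,\mcd_n)\to\infty$ and $T\pi(\mcd_n)\to0$.
\end{Lem}

\begin{proof}
Fix $y>0$. Let $F$ be a convex $\mathcal C^2$ function, with $F'$ and $F''$ bounded, which equals $e^{\theta x}$ for $x\le y+1$. The drift is bounded below on $(-\infty,y]$. If $\theta$ is fixed large enough, \eqref{gen} therefore gives, for large $n$,
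\[
\mca F(x)\ge e^{\theta x}\{\theta A(x)+\theta^2/(4K^2)\}\ge e^{\theta x},\qquad x\le y.
\]
Also $|\mca F(x)|\lesssim1+|x|$ everywhere. From $\pi(\mca F)=0$ we obtain
\[
\int_{-\infty}^ye^{\theta x}\pi(dx)\lesssim\pi((y,\infty))^{1/2}.
\]
The laws $\pi$ are tight, so $\liminf_n\pi((y,\infty))>0$. The same holds for $(-\infty,-y)$. By the variance bound of Lemma \ref{cell}, the path visits both sets before time $T/2$ with probability tending to one, and then $[-y,y]\subset\mathcal R_n$. This proves the first claim.

By symmetry, it remains to prove $T\pi(H)\to0$ for $H=[y,\infty)$, where now $y=y_n=\min(\mcd_n\cap[0,\infty))\to\infty$. We may assume that this set is nonempty. Let $\varsigma$ be the entrance time of $H$, truncated at $T/2$. Since $P(0\in\mathcal R_n)\to1$, the hypothesis implies $E[\varsigma]\gtrsim T$.

This time take $F(x)=\log(1+e^{x-y})$. Then $0<F'(x)\le e^{x-y}$ and $F''(x+s)\le e^{|s|}F'(x)$, so $\mca F\le(A+K^2)F'$ for large $n$. On $H$ we have $F'\ge1/2$ and $A+K^2\le-y/(2K)$. Moreover, $A(x)+K^2$ is negative for all $x$ above a fixed constant, and has linear growth. Hence
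\[
\mca F\le-\frac y{4K}1_H+K'e^{-y}.
\]
Dynkin's formula now gives $\int_0^yP_t(x,H)dt\lesssim1/y$ for $x\le y+1$. Define
\[
f(x)=\int_0^\infty\{P_t(x,H)-\pi(H)\}dt.
\]
Splitting the integral at time $y$, and using \eqref{erg} and $\pi(H)\lesssim y^{-2}$, we find
\begin{equation}\label{pot}
|f(x)|\lesssim1/y+(1+x^2)e^{-y/K},\qquad x\le y+1.
\end{equation}
The path is outside $H$ before $\varsigma$, so the strong Markov property yields
\[
\pi(H)E[\varsigma]=E\big[\{f(X_\varsigma)-f(X_0)\}1_{\{X_0<y\}}\big].
\]
(Apply it to the discounted version of $f$ and let the discount rate tend to zero, using \eqref{erg} for domination.) On $\{X_0<y\}$ we have $X_\varsigma\le y+1$ and $X_\varsigma^2\le(y+1)^2+X_{T/2}^2$. By \eqref{pot}, $T\pi(H)\lesssim1/y\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

We use two results of Gobet \cite{Gob02} on diffusions with a Lipschitz dissipative drift and a bounded, uniformly elliptic scale coefficient, both smooth as in Assumptions \ref{Smooth} and \ref{Light}. Write $P_{[\gam]}=(A_0,c(\cdot,\gam),W)$. First, the transition densities at time one are bounded below on compact sets, uniformly in $\gam$. Second, if $h\to0$, $T\to\infty$ and $\gam_n=\gam_0+w/\sqrt n$, then under $P_0$ the log-likelihood ratio of the data satisfies
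\begin{equation}\label{lan}
\log\frac{dP_{[\gam_n]}}{dP_0}\cil N\big(-w^\top\Gam w/2,\ w^\top\Gam w\big).
\end{equation}
This is stated there for a fixed initial point. It extends to the stationary case by conditioning on $X_0$, because the invariant density
\begin{equation}\label{dens}
\text{const}\cdot C^{-2}(x)\exp\int_0^x\frac{2A_0(s)}{C^2(s)}ds
\end{equation}
with $C=c(\cdot,\gam)$ is continuous in $\gam$ as an element of $L^1$.

By these facts, (F1) and (F2), the $P_{[\gam]}$ with $\gam$ near $\gam_0$ form a light-tailed family, and $\gam^\star(P_{[\gam]})=\gam$. For $\lam\ge0$ and $z>0$ with $\chi=\lam z^2<1$, define $P_{[\gam,\lam,z]}$ by
\[
Z_t=\sqrt{1-\chi}\,W_t+z(\Pi_t-\lam t),\qquad C=\frac{c(\cdot,\gam)}{\sqrt{1-\chi}},\qquad A=A_0+\lam zC,
\]
where $\Pi$ is an independent Poisson process of rate $\lam$. Removing all jumps gives $P_{[\gam,\lam,z]}^\circ=P_{[\gam]}$. Let $\mcp_0$ consist of those $P_{[\gam,\lam,z]}$ which satisfy Assumption \ref{Light}(2) and for which $|\gam-\gam_0|+\lam+\chi$ is below a small constant. By Lemma \ref{remove}, $\mcp_0$ is light-tailed.

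Replacing $u$ by $-u$ if necessary, assume that $\kappa(P_0)>0$. Write $\vt_0=u^\top\gam_0$. For $t\ge0$ and a bounded sequence $\mu=\mu_n>0$, let $P_n=P_{[\gam_n,\mu/T,z_n]}$ with
\[
\gam_n=\gam_0+\frac{t\,v}{\sqrt{n\,u^\top v}},\qquad z_n=b\Big(\log\frac T{1+\mu}\Big)^{1/\beta}.
\]
Then $P_n\in\mcp_0$ for large $n$, and $z_n^2\sim J_n$. Lemma \ref{remove}(2) gives
\begin{equation}\label{shift}
\vt^\star(P_n)-\vt_0=t\sigma_{0,n}+\mu\kappa_{0,n}(1+o(1)).
\end{equation}

To prove (1), fix $-q<x<x'<q$, and take $t=x'-x$ and $\mu=\log\{\Phi(x)/\ep\}$. Let $E_n=\{\overline\vt_n<\vt^\star(P_n)\}$. Honesty and Lemma \ref{remove}(1) give
\[
\limsup_nP_{[\gam_n]}(E_n)\le e^\mu\ep=\Phi(x).
\]
The limit variance in \eqref{lan} is $t^2$. By the Neyman--Pearson lemma and Le Cam's third lemma, $\limsup_nP_0(E_n)\le\Phi(x+t)=\Phi(x')$. Honesty at $P_0$ gives $\liminf_nP_0(\underline\vt_n\le\vt_0)\ge\Phi(q)$. Hence
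\begin{equation}\label{two}
\liminf_nP_0\big(|I_n|\ge\vt^\star(P_n)-\vt_0\big)\ge\Phi(q)-\Phi(x')>0.
\end{equation}
Take a subsequence which realizes the lower limit in \eqref{lb}, and along which $(\sigma_{0,n},\kappa_{0,n})/(\sigma_{0,n}+\kappa_{0,n})$ converges to some $(\bar\sigma,\bar\kappa)$. The supremum of $\bar\sigma(x'-x)+\bar\kappa\log\{\Phi(x)/\ep\}$ over $-q<x<x'<q$ is $\ell(\bar\sigma,\bar\kappa)>0$. Thus \eqref{shift} and \eqref{two} prove \eqref{lb}. The second claim in (1) follows by choosing $x'$ with $\Phi(x')\le\ep+\del$.

To prove (2), take $t=0$ and $\mu_n=\Lam_n^{1/2}\to0$. By Lemma \ref{remove}(1), the laws of the data under $P_n$ and $P_0$ merge in total variation. So the endpoints are $\vt_0+O_p(n^{-1/2})$ under $P_n$ too. But \eqref{shift} gives $\sqrt n(\vt^\star(P_n)-\vt_0)\to\infty$. \qed

\subsection{Proof of Proposition \ref{wiener}}

Let $\psi\ge0$ be a nonzero smooth function supported in $[0,1]$, and put $\psi_y=\psi(\cdot-y)$. Let $P^{(y)}$ be the diffusion with drift $A_0$ and $C^2=c^2(\cdot,\gam_0)+\psi_y$. Its paths agree with those of $P_0$ until they reach $[y,\infty)$. By \eqref{dens}, its invariant law $\pi_y$ tends to $\pi_0$ in total variation as $y\to\infty$. Hence (F1) and (F2) show that $P_0$ and the $P^{(y)}$ with large $y$ form a light-tailed family $\mcp_1$.

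Choose $y=y_n$ by $\pi_0([y-1,\infty))=T^{-1-\del/2}$, and place a grid of mesh $T^{-\del/4}$ on $[0,T]$. With $P_0$-probability tending to one, $X<y-1$ at all grid points. By \eqref{small} with $\tau'=0$, its oscillation between neighbouring grid points is also less than one with probability tending to one. So the laws of the data under $P^{(y)}$ and $P_0$ merge in total variation.

Let $f_y$ and $f_0$ be the invariant densities. Formula \eqref{dens} gives $y\lesssim\sqrt{\log T}$ and $\pi_0([y-1,\infty))\lesssim f_0(y-1)$. It also gives $f_y\ge e^{-K'y}f_0(y-1)$ on $[y,y+1]$. Therefore $\pi_y(\psi_y)\ge T^{-1-\del/2-o(1)}$. Expanding the first-order condition for the optimal value, we get
\[
\vt^\star(P^{(y)})-\vt^\star(P_0)=(v+o(1))^\top\pi_y\big(\phi(\cdot,\gam_0)\psi_y\big).
\]
The function $\phi$ is bounded, and $v^\top\phi(x,\gam_0)$ has constant sign and stays away from zero for large $x$. The two targets thus differ by at least $T^{-1-\del/2-o(1)}$.

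An honest interval contains both targets with $P_0$-probability at least $1-2\ep-o(1)$, which is the first claim. If $nh^2\le T^{-2\del}$, then $n^{-1/2}\le T^{-1-\del}$, and the second claim follows as in Theorem \ref{lower}(2). \qed

\subsection{Proof of Theorem \ref{boot}}

The bound on $\sigma_n$ and the expansions \eqref{expand} follow from Lemma \ref{lin} and Lemma \ref{cell} with $a_n=1$. Taking $\del=\rho$, we obtain
\[
P\big(\tes-q\ses-T^{\rho-1}>\vt^\star\big)\le P\big(G_n>q+o_p(1)\big)+o(1)\to\ep.
\]
The other endpoint is treated in the same way, so $I_n^{\mathbf B}$ is honest.

Now let $P=P_0$ and $F=v^\top\phi(\cdot,\gam_0)$. By \eqref{weights}, \eqref{small} and Lemma \ref{cell}, the lags $l_2,\dots,l_m$ contribute to $v^\top S$ a term with standard deviation $\lesssim L^{-1}\sqrt{Lh}\sqrt T=o(\sqrt{Th})$. The lag $l_1=1$ contributes $\omega_1\sum_j\zeta_j$, where $\omega_1\to1$ and
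\[
\zeta_j=F(X_{t_{j-1}})\{(\D_jX)^2-hC^2(X_{t_{j-1}})\}.
\]
By Dynkin's formula, $E[\zeta_j|X_{t_{j-1}}]$ is $O(h^2)$ in every $L^r$. These conditional means form a cell sequence of size $h$, so their sum has standard deviation $O(h\sqrt T)=o(\sqrt{Th})$. Since $\|\D_1X-C(X_0)W_h\|_r\lesssim h$, the remaining martingale has variance
\[
2nh^2\pi(F^2C^4)(1+o(1))=nh^2\,v^\top\Gam v\,(1+o(1)).
\]
Dividing by $T^2$ gives $\sigma_n^2(P_0)\sim\sigma_{0,n}^2$. \qed

\subsection{Proof of Theorem \ref{upper}}

The function $M$ is positively homogeneous and continuous on $\{\sigma>0,\kappa\ge0\}$, and $M(\sigma,0)=q\sigma$.

Suppose first that $T\sigma_n\ge T^{\rho/2}$. By \eqref{expand}, $\ses/\sigma_n\cip1$ and $(\tes-\vt^\star)/\sigma_n\cil N(0,1)$. Also $|\hat\kappa_n|+J_n/T=o_p(\sigma_n)$, so $\tilde\sigma_n=\ses$ with probability tending to one. Whether or not $\mce_n$ occurs, the endpoints of $I_n^\star$ are $\tes\pm q\sigma_n(1+o_p(1))$. This proves (3), and also (1) along such sequences.

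Both remaining parts use the following estimate. Suppose that the jumps of $Z$ are bounded by $2\tau$, and call the intervals $[t_{id_0},t_{(i+1)d_0}]$ windows. Their length is $d_0h\asymp\tau^{1/2}$. By \eqref{small}, the variable
\[
O_i=\sup_{t_{id_0}\le t\le t_{(i+1)d_0}}|X_t-X_{t_{id_0}}|+\bigg|\frac1{d_0h}\sum_{j=id_0+1}^{(i+1)d_0}(\D_jX)^2-C^2(X_{t_{id_0}})\bigg|
\]
satisfies $\|O_i\|_r\lesssim\tau^{1/4}$ for every $r$. There are at most $T^2$ windows, and $\tau\le T^{-1/(4m)}$. Markov's inequality with large $r$, together with Lemma \ref{lin}, gives
\begin{equation}\label{window}
\max_iO_i+|\ges-\gam^\star|=o_p(\tau^{1/5}).
\end{equation}

\subsubsection{Coverage}

We may now assume that $T\sigma_n<T^{\rho/2}$. By \eqref{expand}, $I_n^{\mathbf B}$ covers $\vt^\star$ with probability tending to one. Let $E_n$ be the event that $\mce_n$ occurs and the upper endpoint of $I_n^\star$ is below the number $\vt^\star(P)$. We show that $\limsup_nP(E_n)\le\ep$; the lower endpoint is symmetric. We use $\lam$, $\chi$, $\Omega_n$ and $P^\circ$ with the level $\tau'=\tau$.

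\medskip
\noindent\textbf{Step 1: a jump larger than $\tau$ is detected.}
We claim that
\begin{equation}\label{detect}
P(\mce_n\setminus\Omega_n)\to0.
\end{equation}
All moments of $\sup_{t\le1}|X_t|$ are bounded, so $\sup_{t\le T}|X_t|\le T^{1/(8m)}$ with probability tending to one. For starting points $|x|\le T^{1/(8m)}$, the standard second moment estimate for \eqref{dg} gives
\[
P_x\Big(\sup_{s\le h}|X_s-x|>\frac\tau{3K}\Big)\le\del_n,\qquad\del_n\lesssim T^{1/(4m)}h\tau^{-2}\to0.
\]
Let $\varsigma$ be the time of the first jump of $Z$ larger than $\tau$ in absolute value. On $\Omega_n^c$, let $j$ be the index with $t_{j-1}<\varsigma\le t_j$. By the strong Markov property, $|X_{t_j}-X_\varsigma|>\tau/(3K)$ has probability at most $\del_n+o(1)$. By the compensation formula, $|X_{\varsigma-}-X_{t_{j-1}}|>\tau/(3K)$ has probability at most
\[
\sum_{i\ge0}e^{-\lam ih}\lam h\,\del_n+o(1)\le(1+\lam h)\del_n+o(1)\to0,
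\]
where we used $\lam\le\tau^{-2}$. Since $|X_\varsigma-X_{\varsigma-}|\ge\tau/K$, outside these events we have $|\D_jX|\ge\tau/(3K)$. This violates \eqref{test1} for large $n$, and proves \eqref{detect}.

\medskip
\noindent\textbf{Step 2: removal of the large jumps.}
If $\lam T\to\infty$, then $P(E_n)\to0$ by \eqref{detect}. So assume that $\lam T\to\mu<\infty$. For fixed $\del>0$ and $x=(1+\del)\sqrt{J_n}$, Assumption \ref{Light}(2) gives
\[
\chi\le\lam x^2+\int_x^\infty2y\,\nu(|z|>y)dy=(1+\del)^2\lam J_n+o(1/T).
\]
We may therefore assume that $T\chi/J_n\to\mu'\in[0,\mu]$. For large $n$ the jumps of $Z^\circ$ are bounded by $2\tau<b$. Lemma \ref{remove} shows that $P^\circ$ stays in a light-tailed family, and that
\begin{equation}\label{reduce}
P(E_n)=e^{-\mu}P^\circ(E_n)+o(1).
\end{equation}
There is nothing to prove if $P^\circ(\mce_n)\to0$. So assume that $\liminf_nP^\circ(\mce_n)>0$. In Steps 3--5, probabilities refer to $P^\circ$.

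\medskip
\noindent\textbf{Step 3: the scale coefficient is nearly correct.}
Put
\[
e_n=(C^\circ)^2-c^2(\cdot,\gam^\circ),\qquad\mcd_n=\{x:|e_n(x)|\ge\tau^{1/6}\}.
\]
The functions $e_n$ are uniformly bounded and uniformly Lipschitz. Consecutive windows share an endpoint, so every point of $\mathcal R_n$ is within $\max_iO_i$ of some $X_{t_{id_0}}$. By \eqref{test2} and \eqref{window}, $\sup_{\mathcal R_n}|e_n|\le2\tau^{1/5}$ on $\mce_n$, outside an event of vanishing probability. Hence $\liminf_nP^\circ(\mathcal R_n\cap\mcd_n=\emptyset)>0$.

Lemma \ref{unvisited} now shows that $e_n\to0$ locally uniformly and that $T\pi^\circ(\mcd_n)\to0$. With $\kappa_n=\kappa(P^\circ)J_n/T$, Lemma \ref{remove}(2) yields
\begin{equation}\label{target}
\vt^\star(P)-\vt^\circ=\mu'\kappa_n+o(J_n/T).
\end{equation}

\medskip
\noindent\textbf{Step 4: Gaussian approximation with error $o_p(1/T)$.}
Split the contribution of the $i$-th cell to $S(\gam^\circ)$ as $\xi_i'+\xi_i''$, where, summing over $j$ in that cell,
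\begin{align*}
\xi_i'&=\sum_j\phi(X_{t_{j-1}},\gam^\circ)\big\{Q_j-hC^\circ(X_{t_{j-1}})^2+h(e_n1_{\mcd_n^c})(X_{t_{j-1}})\big\},\\
\xi_i''&=h\sum_j\phi(X_{t_{j-1}},\gam^\circ)(e_n1_{\mcd_n})(X_{t_{j-1}}).
\end{align*}
We have $\sum_{i\le N}E|\xi_i''|\lesssim T\pi^\circ(\mcd_n)\to0$. Since $E[S(\gam^\circ)]\to0$, it follows that $NE[\xi_1']\to0$. By \eqref{small}, $(\xi_i')$ is a cell sequence of size $\tau^{1/6}$. Consequently $R_n=o_p(1)$ in Lemma \ref{lin}.

Apply Lemma \ref{cell} to $(v^\circ)^\top(\xi_i'-E[\xi_i'])$, with $\del$ so small that $\tau^{1/6}T^\del\to0$. Together with Lemma \ref{lin}, this gives numbers $s_n\ge0$ and variables $G_n\cil N(0,1)$, independent of $G$, such that
\begin{equation}\label{fine}
T(\tes-\vt^\circ)=s_nG_n+o_p(1),\qquad T\ses=s_n(1+o_p(1))+o_p(1).
\end{equation}

\medskip
\noindent\textbf{Step 5: the error probability.}
Let $\bar\sigma_n=\max\{s_n/T,\Lam_-|\kappa_n|,\eta J_n/T\}$. We may assume that $s_n/(T\bar\sigma_n)$ converges and that $\kappa_n/\bar\sigma_n\to\bar\kappa$. By \eqref{fine} and Lemma \ref{lin},
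\[
\frac{\tilde\sigma_n}{\bar\sigma_n}\cip1,\qquad\frac{\hat\kappa_n}{\bar\sigma_n}\cip\bar\kappa,\qquad\frac{\tilde\vt_n-\vt^\circ}{\bar\sigma_n}\cil N(0,1).
\]
With \eqref{target} and $0\le\mu'\le\mu$, this gives
\[
\limsup_nP^\circ(E_n)\le\Phi\big(\mu'\bar\kappa-M(1,\bar\kappa^+)\big)\le\Phi\big(\mu\bar\kappa^+-M(1,\bar\kappa^+)\big).
\]
The last expression is at most $\ep e^\mu$. This is trivial if $\ep e^\mu\ge1$. Otherwise, taking $x=\Phi^{-1}(\ep e^\mu)\ge-q$ in the definition of $M$ gives $M(1,\bar\kappa^+)\ge\mu\bar\kappa^+-x$. By \eqref{reduce}, $\limsup_nP(E_n)\le\ep$, which proves (1).

\subsubsection{Length}

Let $P=P_0$. Since $\tau^{4/3}\ge h^{1/3}$, the bound \eqref{small} with $\tau'=0$ shows that \eqref{test1} fails with probability $\lesssim nh^{r/6}$. This tends to zero for $r=6(m+1)$. Together with \eqref{window}, we get $P_0(\mce_n)\to1$.

As $\tilde\sigma_n\ge\Lam_-|\hat\kappa_n|$, the concave function defining $M(\tilde\sigma_n,|\hat\kappa_n|)$ attains its supremum in $[-q,q]$. On $\mce_n$ we therefore have
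\[
|I_n^\star|=q\tilde\sigma_n+M(\tilde\sigma_n,|\hat\kappa_n|)=\ell(\tilde\sigma_n,|\hat\kappa_n|).
\]
By \eqref{small}, the quasi-score at $P_0$ is the sum of a cell sequence of size $\sqrt{Lh}$. Lemmas \ref{cell} and \ref{lin} and Theorem \ref{boot} thus give
\[
\ses=\sigma_{0,n}(1+o_p(1))+o_p(1/T),\qquad|\hat\kappa_n|=\kappa_{0,n}(1+o_p(1)).
\]
Since $\eta J_n/T\le\Lam_-\kappa_{0,n}$ and $\kappa_{0,n}\gtrsim1/T$, we conclude that
\[
|I_n^\star|=\ell\big(\sigma_{0,n}\vee\Lam_-\kappa_{0,n},\ \kappa_{0,n}\big)(1+o_p(1)).
\]
For $\sigma\le\Lam_-\kappa$, the maximum in \eqref{ell} is attained at $x=q$ and does not depend on $\sigma$. The right-hand side is therefore $\ell_n(1+o_p(1))$, which proves (2).

Finally, by (1) there are integers $n_1<n_2<\cdots$ such that, for $\eta=1/i$ and $n\ge n_i$, both error probabilities are at most $\ep+1/i$ throughout $\mcp$. Taking $\eta_n=1/i$ for $n_i\le n<n_{i+1}$ preserves honesty. The proofs of (2) and (3) are unchanged, because $\eta_n\le\Lam_-|\kappa(P_0)|$ for large $n$ whenever $\kappa(P_0)\ne0$. \qed

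\begin{thebibliography}{99}

\bibitem{App09} D.~Applebaum. \emph{L\'evy Processes and Stochastic Calculus}. Cambridge University Press, second edition, 2009.

\bibitem{BahSav56} R.~R. Bahadur and L.~J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.}, 27:1115--1122, 1956.

\bibitem{CaiLow04} T.~T. Cai and M.~G. Low. An adaptation theory for nonparametric confidence intervals. \emph{Ann. Statist.}, 32:1805--1840, 2004.

\bibitem{DeeBasJun25} V.~Deep, A.~Bassamboo, and S.~Juneja. Asymptotic optimality theory of confidence intervals of the mean. arXiv:2501.19126, 2025.

\bibitem{Gob02} E.~Gobet. LAN property for ergodic diffusions with discrete observations. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 38:711--737, 2002.

\bibitem{Gor69} M.~I. Gordin. The central limit theorem for stationary processes. \emph{Dokl. Akad. Nauk SSSR}, 188:739--741, 1969.

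\bibitem{HaiMat11} M.~Hairer and J.~C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, pages 109--117. Birkh\"auser, 2011.

\bibitem{HaiMatSch11} M.~Hairer, J.~C. Mattingly, and M.~Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related Fields}, 149:223--259, 2011.

\bibitem{HamMinNda26} I.~Hammouda, S.~Minsker, and M.~Ndaoud. Sub-Gaussian confidence intervals for heavy-tailed data: characterizing the limits of inference. arXiv:2610.15799, 2026.

\bibitem{HanLip83} J.~A. Hanley and A.~Lippman-Hand. If nothing goes wrong, is everything all right? Interpreting zero numerators. \emph{JAMA}, 249:1743--1745, 1983.

\bibitem{Kes97} M.~Kessler. Estimation of an ergodic diffusion from discrete observations. \emph{Scand. J. Statist.}, 24:211--229, 1997.

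\bibitem{Li89} K.-C. Li. Honest confidence regions for nonparametric regression. \emph{Ann. Statist.}, 17:1001--1008, 1989.

\bibitem{Low97} M.~G. Low. On nonparametric confidence intervals. \emph{Ann. Statist.}, 25:2547--2554, 1997.

\bibitem{Mas13} H.~Masuda. Convergence of Gaussian quasi-likelihood random fields for ergodic L\'evy driven SDE observed at high frequency. \emph{Ann. Statist.}, 41:1593--1641, 2013.

\bibitem{McL74} D.~L. McLeish. Dependent central limit theorems and invariance principles. \emph{Ann. Probab.}, 2:620--628, 1974.

\bibitem{Min26} J.~Ming, A.~Ramdas, Y.~Shen, R.~Wang, and I.~Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.

\bibitem{SheRam23} S.~Shekhar and A.~Ramdas. On the near-optimality of betting confidence sets for bounded means. arXiv:2310.01547, 2023.

\bibitem{Sta97} R.~Stanton. A nonparametric model of term structure dynamics and the market price of interest rate risk. \emph{J. Finance}, 52:1973--2002, 1997.

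\bibitem{UchYos11} M.~Uchida and N.~Yoshida. Estimation for misspecified ergodic diffusion processes from discrete observations. \emph{ESAIM Probab. Stat.}, 15:270--290, 2011.

\bibitem{Ueh19} Y.~Uehara. Statistical inference for misspecified ergodic L\'evy driven stochastic differential equation models. \emph{Stochastic Process. Appl.}, 129:4051--4081, 2019.

\bibitem{Ueh20} Y.~Uehara. Bootstrap method for misspecified ergodic L\'evy driven stochastic differential equation models. arXiv:2009.05232, 2020.

\bibitem{Zha06} L.~Zhang. Efficient estimation of stochastic volatility using noisy observations: a multi-scale approach. \emph{Bernoulli}, 12:1019--1043, 2006.

\end{thebibliography}

\end{document}
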